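\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PA}{\mathcal{P}_{\mathcal{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LDP}{\operatorname{LDP}}

\title{A universal participation factor for Local Differential Privacy protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
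\maketitle

\subsection*{Abstract}
In many estimation problems, $n$ users protected by $\eps$-Local Differential Privacy (LDP) are as useful as $n\eps^2$ users protected by $1$-LDP. We prove that this is a property of the sequentially interactive model itself. For all $\eps,\eps'\le1$, the output of any $\eps'$-LDP protocol with $n$ users can be reproduced within total variation distance $\delta$, for every population distribution at once, by an $\eps$-LDP protocol with $O\big((n\eps'^2+\operatorname{polylog}(1/\delta))/\eps^2\big)$ users. The constants are universal: there is no dependence on the alphabet, and no logarithmic loss in $n$ or in the privacy levels. Hence the sample complexity of every task with bounded loss scales as $\eps^{-2}$, up to a constant factor and a small change in accuracy. The same exchange rate governs information-theoretic utility under every prior.

\medskip\noindent\textbf{key words:} local differential privacy, effective sample size, privacy-utility tradeoff, protocol simulation, Bernoulli factories

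\section{Introduction}
\subsection{Privacy and the number of users in Local Differential Privacy}

Under Local Differential Privacy, an aggregator learns about a population from reports that the users have randomised themselves \cite{KLNRS}. The aggregator pays for a stricter privacy level by recruiting more users. To choose a level, one needs to know the rate of this exchange.

Lopuhaä-Zwakenberg, \v{S}kori\'c and Li \cite{LSL} express the price of a protocol by its \emph{effective participation factor}: the number of unprotected users that one protected user is worth. They show that this factor is at most $(\e^{\eps}-1)^2$ times a constant that depends on the aggregator's prior. Their aim is to judge a protocol without committing to an estimator. The factor is still tied to one task, that of learning the population distribution, and to the limit of many users on a fixed alphabet.

A comparison with unprotected users has to depend on the task, because privacy is nearly free for some tasks and exponentially expensive for others \cite{KLNRS}. One can, however, compare \emph{two privacy levels} with each other. It is a familiar rule of thumb that in the high privacy domain only the product $n\eps^2$ matters. This rule has been confirmed one problem at a time, by finding matching upper and lower bounds.

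It is not clear that the rule should hold in general. An aggregator with $n$ users at level $\eps$ can ask $n$ different questions, each chosen in view of the earlier answers. An aggregator with $n\eps^2$ users at level $1$ receives better answers, but has far fewer questions and far fewer occasions to adapt. Conceivably, some tasks need many faint answers.

\subsection{Contributions and outline}

We show that there are no such tasks. Define the \emph{weight} of a sequential protocol as $\sum_i\eps_i^2$, where $\eps_i\le1$ is the privacy level of user $i$. Theorem \ref{thm:main} states that a protocol of weight $T$ can be simulated with error $\delta$, at any level $\eps\le1$, using
\begin{equation}
C\eps^{-2}\big(T+\log^C(2/\delta)\big)
\end{equation}
users, where $C$ is a universal constant. The simulation knows nothing about the population, the prior or the task. In this sense $(\eps'/\eps)^2$ is a universal participation factor of level $\eps'$ relative to level $\eps$. We also discuss the following:
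\begin{itemize}[wide=0pt]
\item \emph{Sample complexity} (Section \ref{ssec:tasks}): The number of users that a task needs at one level determines the number it needs at every level $\eps\le1$.
\item \emph{Distribution utility} (Section \ref{ssec:utility}): The same exchange preserves the utility metric of \cite{LSL}, for all priors and for finitely many users.
\item \emph{Gaussian queries} (Section \ref{ssec:gauss}): Up to constants, sequential LDP is equivalent to a model that has no privacy parameter at all.
\item \emph{Limits} (Section \ref{sec:limits}): The theorem becomes false if one asks for exact simulation, or allows arbitrarily large privacy levels.
\end{itemize}
All proofs are in the appendices. Section \ref{ssec:sketch} sketches the main one.

\section{Preliminaries}

\subsection{Notation}

Let $\A$ be a finite set and $\PA$ the set of probability distributions on it. The population distribution is an unknown $p\in\PA$. For $f\colon\A\to\mathbb R$ we write $\|f\|=\max_x|f(x)|$ and $\av f=\sum_xp_xf(x)$. Logarithms are natural unless a base is given, and $\sigma(z)=1/(1+\e^{-z})$. A \emph{$q$-coin} shows heads with probability $q$. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants, which may differ between occurrences, and $\poly(A)$ is a quantity bounded by $CA^C$.

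\subsection{Privacy protocols and queries}

As in \cite{LSL}, a \emph{privacy protocol} $Q$ sends $x\in\A$ to a report $y$ from a finite set with probability $Q_{y|x}$. Its level $\LDP(Q)$ is the least $\eps$ such that $Q_{y|x}\le\e^{\eps}Q_{y|x'}$ for all $y,x,x'$.

For $u\colon\A\to[-1,1]$, the \emph{query} $u$ is the privacy protocol that sends $x$ to a random sign with mean $u(x)$. A user drawn from $p$ thus answers with a sign of mean $\av u$. If $\|u\|\le\gamma$ we speak of a \emph{$\gamma$-query}. Its level is at most $\log\frac{1+\gamma}{1-\gamma}$. A $\frac13$-query is called \emph{strong}.

\subsection{The sequential LDP setting}

The users hold independent values $X_1,\ldots,X_n\sim p$. In a \emph{sequential protocol} $\Pi$, the aggregator draws a random seed and then visits each user once. User $i$ reports $Y_i=Q_i(X_i)$, where $Q_i$ is chosen from the seed and $Y_1,\ldots,Y_{i-1}$. The output is any function of the seed and the reports, for instance the full transcript. We denote its distribution by $\Pi_p$. The setting of \cite{LSL} is the case in which all $Q_i$ are equal.

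\begin{definition}
The protocol $\Pi$ is \emph{$\eps$-LDP} if always $\LDP(Q_i)\le\eps$ for all $i$. It has \emph{weight} $T$ if it is $1$-LDP and always $\sum_i\LDP(Q_i)^2\le T$. A protocol $\Pi'$ \emph{$\delta$-simulates} $\Pi$ if the total variation distance between $\Pi'_p$ and $\Pi_p$ is at most $\delta$ for every $p\in\PA$.
\end{definition}

\section{Existing results}

\subsection{Results for specific tasks}

Duchi, Jordan and Wainwright \cite{DJW} identified $n\eps^2$ as the effective sample size in several minimax problems. The same quantity appears for functionals \cite{RS}, for high-dimensional means \cite{DR} and for frequency estimation \cite{YB}. The lower bounds in this literature limit the information in a transcript. They do not turn a protocol at one level into a protocol at another, and they do not identify the dependence on $\eps$ for tasks where they are not tight.

\subsection{Simulation results}

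Kasiviswanathan et al.\ \cite{KLNRS} proved that local protocols and statistical query algorithms simulate each other. This relates any two privacy levels for all tasks, but with polynomial overhead.

The closest predecessor of our theorem is due to Joseph, Mao and Roth \cite{JMR}. They consider populations in which half of the users hold Alice's input to a two-party problem and the other half hold Bob's. The sample complexity is then $\Theta(\eps^{-2})$ times the communication complexity. Their proof uses the theorem of Braverman and Mao \cite{BM} that $n$ rounds over a binary channel of bias $\eps$ can be simulated with $O(n\eps^2)$ noiseless bits. There each party knows its entire input. For a general population, each user knows only one sample of $p$. Proposition \ref{prop:exact} shows that exact simulation is impossible at this rate when the reports must remain private.

Our proof uses several known ideas. Rejection sampling of pieces of a transcript comes from protocol compression \cite{BBCR,BM}, and rejection against a fixed input from \cite{BS}. Random walks convert between biases in \cite{BB}. The acceptance coins are Bernoulli factories \cite{NP,DHKN}. Checking at growing time scales goes back to interactive coding \cite{Sch}. Keeping a separate account for each possible value resembles individual privacy accounting \cite{FZ}, and certifying rare events by bets is the method of \cite{SV}.

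\section{The exchange between privacy and users}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\Pi$ be a sequential protocol of weight $T$ on any finite set $\A$, let $\eps\in(0,1]$, and let $\delta\in(0,\frac12]$. Then $\Pi$ is $\delta$-simulated by an $\eps$-LDP sequential protocol with at most
\begin{equation}\label{eq:main}
C\eps^{-2}\big(T+\log^C(2/\delta)\big)
\end{equation}
users, each of whom sends one bit.
\end{theorem}

The bound (\ref{eq:main}) holds in every run. An $\eps'$-LDP protocol with $n$ users and $\eps'\le1$ has weight $T=n\eps'^2$. For large $T$, it is therefore simulated by $O(n\eps'^2/\eps^2)$ users with error $\exp(-T^{1/C})$. The theorem applies both when $\eps<\eps'$ and when $\eps>\eps'$. The second case, in which the number of users must go down, is the difficult one.

\begin{remark}
The levels in $\Pi$ may differ between users and may be chosen adaptively. An aggregator who can assign personal levels thus gains at most a constant factor over one who uses a single level and the same weight.
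\end{remark}

\section{Consequences for utility}

\subsection{Sample complexity}\label{ssec:tasks}

A \emph{task} consists of a set $\mathcal D\subset\PA$ and a loss with values in $[0,1]$, which is a function of $p$ and of the output. This covers estimation, testing and learning. Let $n_\eps(\alpha)$ be the least number of users of an $\eps$-LDP sequential protocol whose expected loss is at most $\alpha$ for all $p\in\mathcal D$.

\begin{corollary}\label{cor:task}
For every $\delta>0$ there is a $C_\delta$ such that for every task, every $\alpha$ and all $\eps,\eps'\in(0,1]$,
\begin{equation}
\eps^2\,n_\eps(\alpha+\delta)\le C_\delta\,\eps'^2\,n_{\eps'}(\alpha).
\end{equation}
The same holds if the loss is averaged over a prior.
\end{corollary}

Upper and lower bounds therefore need to be proved at only one level, which can be chosen for convenience.

\subsection{Distribution utility}\label{ssec:utility}

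Let the population distribution be a random variable $P$ with prior $\mu$. Up to normalisation, the distribution utility of \cite{LSL} is the mutual information between $P$ and the reports.

\begin{corollary}\label{cor:utility}
Let $Z$ be the output of a sequential protocol of weight $T$, let $\eps\in(0,1]$ and $\eta\in(0,\frac12]$. There is an $\eps$-LDP sequential protocol with at most $C\eps^{-2}(T+\log^C(2/\eta))$ users whose output $Z'$ satisfies $\operatorname{I}(Z';P)\ge\operatorname{I}(Z;P)-\eta$ for every prior $\mu$.
\end{corollary}

\subsection{Gaussian queries}\label{ssec:gauss}

A \emph{Gaussian algorithm of weight $T$} adaptively chooses a bounded number of functions $f_i\colon\A\to\mathbb R$ with $\sum_i\|f_i\|^2\le T$. For each of them it observes $\av{f_i}$ plus independent standard normal noise.

\begin{corollary}\label{cor:gauss}
Let $\eps\in(0,1]$ and $\delta\in(0,\frac12]$. Every sequential protocol of weight $T$ is $\delta$-simulated by a Gaussian algorithm of weight $C(T+\log(2/\delta))$. Every Gaussian algorithm of weight $T$ is $\delta$-simulated by an $\eps$-LDP sequential protocol with at most $C\eps^{-2}(T+\log^C(2/\delta))$ users.
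\end{corollary}

This is a constant-factor counterpart of the polynomial equivalence in \cite{KLNRS}.

\section{Limits of the exchange}\label{sec:limits}

The error $\delta$ cannot be removed, even if users are only counted in expectation.

\begin{proposition}\label{prop:exact}
Let $\A=\{\pm1\}^n$, and let user $i$ report the $i$-th coordinate of their value by randomised response at level $\eps$. Suppose that a $1$-LDP sequential protocol with a random, almost surely finite number $N$ of users reproduces the distribution of these $n$ reports exactly for all $p$. Then $\E N\ge n\eps/2$ at every point mass $p$.
\end{proposition}

\begin{remark}
Some upper bound on the levels is needed as well. For estimating a binary frequency, level $1$ is already within a constant factor of unprotected data. For frequency estimation on a large alphabet, raising the level from $1$ to a large $\eps$ saves a factor of order $\e^\eps$ \cite{YB}. So there is no universal participation factor in the low privacy domain. Independence of the users also matters: for Gaussian time series the effective sample size can be $n\eps^4$ \cite{TS}.
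\end{remark}

\section{Future work}

Our simulation is interactive even when the given protocol is not. We do not know whether the exchange holds with constant overhead within the non-interactive model, or within the fully interactive model of \cite{JMNR}. It would also be interesting to allow users who only satisfy an average-case guarantee, such as R\'enyi privacy.

We have only counted users. The aggregator's computations are not efficient, and we have not tried to make $C$ small. The best dependence on $\delta$ remains open.

\appendix

\section{Short proofs}

Here we prove the statements of Sections 5 and 6. Appendix \ref{app:main} does not depend on them.

\begin{proof}[Proof of Corollary \ref{cor:task}]
We may assume $\delta\le\frac12$. A $\delta$-simulation changes the expected loss by at most $\delta$. Put $T=\eps'^2n_{\eps'}(\alpha)$. If $T\ge\delta^2$, then (\ref{eq:main}) is at most $C_\delta T/\eps^2$. Now let $T<\delta^2$. Under two populations, the conditional distributions of a report have ratio within $\e^{\pm\eps'}$, and hence Kullback--Leibler divergence at most $\eps'(\e^{\eps'}-1)\le2\eps'^2$. By Pinsker's inequality, all $\Pi_p$ are within distance $\sqrt T<\delta$ of each other. So no users are needed.
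\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:utility}]
Take a $\delta$-simulation with $\delta\le\frac14$. Let $\Prob,\Prob'$ be the distributions of $(P,Z)$ and $(P,Z')$, and let $\imath,\imath'$ be their information densities. Under two populations, a report of level $\eps_i$ has conditional $\chi^2$-divergence at most $(\e^{\eps_i}-1)^2\le4\eps_i^2$. Hence $1+\chi^2(\Pi_p\|\Pi_{p'})\le\e^{4T}$, and by convexity $\E\,\e^{\imath}\le\e^{4T}$. Also $\E\,\e^{-\imath}\le1$ and $\E'\e^{-\imath'}\le1$. So $\imath$ has $L^2(\Prob)$-norm $O(1+T)$, and the negative part of $\imath'$ has $L^2(\Prob')$-norm $O(1)$.

Let $G$ be the event that both $\mathrm d\Prob'/\mathrm d\Prob$ and the corresponding ratio of the output marginals are within $\sqrt\delta$ of $1$. By Markov's inequality, its complement has probability $O(\sqrt\delta)$ under both distributions. On $G$ we have $\imath'\ge\imath-O(\sqrt\delta)$. Applying Cauchy--Schwarz on the complement gives $\E'\imath'\ge\E\,\imath-O((1+T)\delta^{1/4})$. Choose $\delta=(\eta/(C(1+T)))^4$, and note that a fixed power of $\log(2+T)$ is $O(1+T)$.
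\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
By the first step of the proof of Theorem \ref{thm:main}, a protocol of weight $T$ is $\frac\delta2$-simulated by $mT_1$ queries $u$ with $\|u\|\le m^{-1/2}$. Here $T_1=O(T+\log(2/\delta))$ and $m$ is arbitrarily large. Replace each answer by the sign of the Gaussian observation for $\sqrt{\pi/2}\,u$, which has mean $\av u+O(m^{-3/2})$. The weight is $\pi T_1/2$, and the extra error $O(T_1m^{-1/2})$ tends to $0$.

Conversely, to imitate the observation for $f$, ask the query $f/\sqrt k$ of $k$ users. Add to the sum of the answers a uniform variable on $[-1,1]$, and divide by $\sqrt k$. By the local de Moivre--Laplace theorem, the result tends in total variation to a normal variable with mean $\av f$ and variance $1$, uniformly in $|\av f|\le\sqrt T$. For large $k$ this gives a $\frac\delta2$-simulation of weight $5T$, to which we apply Theorem \ref{thm:main}.
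\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Write $\Prob_x$ for probabilities at the point mass $x$, and $Z$ for the output. Changing $x$ to $x'$ multiplies the likelihood of a run with $N$ users by at least $\e^{-N}$. By Jensen's inequality,
\[
\Prob_{x'}(Z=z)\ge\Prob_x(Z=z)\exp(-\E_x[N\mid Z=z]).
\]
Taking $x'=-z$ gives $\E_x[N\mid Z=z]\ge\eps\,\#\{i:z_i=x_i\}$. The right hand side has mean at least $n\eps/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Sketch of the proof}\label{ssec:sketch}

\begin{enumerate}[wide=0pt]
\item We break the users into very faint queries $u_i$, grouped into blocks of constant weight. The problem is then to spend $O(1)$ strong queries per block (Section \ref{ssec:reduction}).
\item The log-likelihood of the answers $y_i$ in a block is roughly $\av G$, where $G(x)=\sum_iy_iu_i(x)$. If such sums are bounded by $H$, the block can be sampled exactly with $\poly(H)$ strong queries (Lemma \ref{lem:direct}). But $G(x)$ is only typically small for each $x$. Truncating it, with a negligible error in every block, would cost a power of $\log T$.
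\item Instead, a value $x$ whose sum gets large is passed on to a higher \emph{tier} (Section \ref{ssec:tiers}). High tiers are seldom used. The likelihood factor of a tier can therefore be imposed by a single cheap rejection test after many blocks.
\item This test must nearly always accept, so it cannot make a rare transcript much more likely. The missing probability comes from expensive proposals that are hardly ever used. They are steered towards the rare transcripts by betting strategies (Section \ref{ssec:bets}).
\item The overheads of the tiers have a bounded product (Section \ref{ssec:sampling}).
\end{enumerate}

\subsection{Preliminaries}

A procedure that makes a random number $N$ of queries, coin flips or subroutine calls has \emph{cost} $b\ge1$ in that resource if $\E\,2^{N/b}\le2$ for every $p$. By Jensen's inequality, we then have $\E N\le b$, and $\E\,2^{\nu N}\le2^{\nu b}$ for $0\le\nu\le1/b$. A tail bound $\Prob(N>k)\le C\e^{-k/a}$ with $a\ge1$ gives cost $O(a)$. Subroutines always use fresh users and fresh randomness.

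\begin{lemma}\label{lem:compose}
Suppose that a procedure calls subroutines one after another. Given the past, let the $i$-th call have cost $b_i\le b$. Let $N$ be the total use of the resource.
\begin{enumerate}
\item If the number of calls has cost $a$, then $N$ has cost $2ab$.
\item If always $\sum_ib_i\le s$, then $\Prob(N>s+b\log_2(1/\delta))\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_i$ be the use in call $i$. For $\nu\le1/b$ the process $2^{\nu\sum_{i\le k}(N_i-b_i)}$ is a supermartingale, so $\E\,2^{\nu(N-\sum_ib_i)}\le1$. Taking $\nu=1/b$ proves the second claim. For the first, let $K$ be the number of calls and $\nu=1/(ab)$. Cauchy--Schwarz gives $(\E\,2^{\nu N/2})^2\le\E\,2^{\nu(N-Kb)}\cdot\E\,2^{K/a}\le2$.
\end{proof}

We use the first claim without further mention. The following result will be applied to two fixed functions $\varphi$.

\begin{theorem}[Nacu and Peres {\cite[Thms.~1 and 2, Prop.~21]{NP}}]\label{thm:np}
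Let $\varphi$ be either the map $q\mapsto2q$ on $I=[0,\frac14]$, or a real analytic map from a closed interval $I\subset(0,1)$ to $(0,1)$. There is an algorithm that turns independent $q$-coins into a $\varphi(q)$-coin for every unknown $q\in I$. Its number of flips has an exponential tail, uniformly in $q\in I$.
\end{theorem}

\begin{lemma}\label{lem:logistic}
Let $A$ be a positive integer. From independent signs with unknown mean $z\in[-1,1]$, one can flip a $\sigma(Az)$-coin at cost $O(A^2)$.
\end{lemma}

\begin{proof}
Write $\tanh(z/2)=\sum_kc_kz^k$. Then $\sum_k|c_k|=\tan\frac12<1$ and $\sum_k|c_k|2^k=\tan1$. With probability $|c_k|$ output $\operatorname{sgn}(c_k)$ times a product of $k$ signs, and with the remaining probability output a fair sign. At cost $O(1)$, this gives a sign that is positive with probability $\sigma(z)$.

Run a random walk with such steps from $0$ until it reaches $\pm A$. By the gambler's ruin formula, it ends at $A$ with probability $\sigma(Az)$. To bound the duration, suppose by symmetry that $z\ge0$. The squared distance to $-A$ then increases by at least $1$ per step in expectation. So the expected duration is at most $4A^2$ from every starting point, and the Markov property gives an exponential tail on this scale.
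\end{proof}

\begin{definition}
A function $L$ of $p$ has \emph{complexity} $A\ge1$ if some procedure of cost $A$ in strong queries outputs a number in $[-A,A]$ with mean $L(p)$, for every $p$.
\end{definition}

One strong query gives an unbiased estimate of $\av f$ of absolute value $3\|f\|$. A linear combination of $k$ functions of complexity $A$, with coefficients in $[-A,A]$, has complexity $\poly(kA)$.

\begin{lemma}\label{lem:coins}
Let $L$ have complexity $A$.
\begin{enumerate}
\item The function $\log\sigma(L)$ has complexity $\poly(A)$.
\item If $L\le-\theta$ for all $p$, where $\theta\in(0,1]$, then an $\e^L$-coin can be flipped at cost $\poly(A/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\log\sigma(L)=-\log2+L\int_0^1\sigma(-sL)\,\mathrm ds$. Draw $s$ uniformly. Randomised rounding of estimates gives signs with mean $-sL/\lceil A\rceil$, so Lemma \ref{lem:logistic} gives a $\sigma(-sL)$-coin. Multiplying its indicator of heads by an independent estimate of $L$ proves the first claim.

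For the second, let $\tau$ be the power of two in $(\theta/(2A),\theta/A]$, and put $z=-L/A\in[\tau,1]$. Let $\xi\in[-1,1]$ be the average of $16/\tau^2$ independent estimates of $z$. Then
\[
d:=\E(\tau-\xi)_+\le\E|\xi-z|\le\tau/4.
\]
As $(\tau-\xi)_+\le2$, we can flip a $\frac d2$-coin. Doubling it $\log_2(2/\tau)$ times by Theorem \ref{thm:np} gives a $\frac d\tau$-coin. Each doubling multiplies the cost by a constant, so the cost is $\poly(A/\theta)$. Let $\chi$ be the indicator of heads. The variable $\max(\xi,\tau)-\tau\chi$ lies in $[0,1]$ and has mean $z$, so it yields a $z$-coin. Flip a Poisson number of $z$-coins, with mean $A$. All show tails with probability $\e^{-Az}=\e^L$.
\end{proof}

The next lemma makes it possible to test many blocks at once, because its bound does not depend on $B$.

\begin{lemma}\label{lem:loglik}
For $b\le B$ and $r\le M$, let $v_{b,r}$ be known functions on $\A$ with $\sum_b|v_{b,r}(x)|\le\beta\le\frac16$ for all $r$ and $x$. Then $\sum_{b,r}\log(1+\av{v_{b,r}})$ has complexity $O\big(1+\|\sum_{b,r}v_{b,r}\|+M\beta^2\big)$.
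\end{lemma}

\begin{proof}
Expand the logarithms. The linear terms sum to $\av{\sum_{b,r}v_{b,r}}$, which takes one query. For $k\ge2$, and independently for each $b$, draw uniform signs $s_{b,1},\ldots,s_{b,k}$ conditioned to have product $1$. The product of a nonempty proper subset of these has mean $0$, so
\begin{equation}
\sum_b\av{v_{b,r}}^k=\E\prod_{l=1}^k\Big\langle\sum_bs_{b,l}v_{b,r}\Big\rangle.
\end{equation}
Hence $k$ queries give an unbiased estimate of the left hand side of absolute value at most $(3\beta)^k$. Draw $r$ uniformly, draw $k\ge2$ with probability $2^{1-k}$, and multiply the estimate by $(-2)^{k-1}M/k$. The result is unbiased for the sum of all nonlinear terms. It is bounded by $M(6\beta)^k\le36M\beta^2$, and the cost is $O(1)$.
\end{proof}

\subsection{Reduction to faint queries}\label{ssec:reduction}

\begin{lemma}\label{lem:user}
Let $\LDP(Q)\le\eps\le1$ and $\gamma\in(0,1]$. The report of a user under $Q$ can be sampled exactly at cost $O(1+\eps^2/\gamma^2)$ in $\gamma$-queries.
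\end{lemma}

\begin{proof}
Fix $x_0\in\A$ and let $A=\max(1,\lceil\eps/\gamma\rceil)$. Propose $y$ with probability $Q_{y|x_0}$, and put $g(x)=\frac12(Q_{y|x}/Q_{y|x_0}-1)$. Then $\|g\|\le\eps$ and $-\frac13\le g\le\frac78$. Since $g/A$ is a $\gamma$-query, Lemma \ref{lem:logistic} gives $\sigma(\av g)$-coins at cost $O(A^2)$. Apply Theorem \ref{thm:np} to $\varphi=\frac13(1+2\sigma^{-1})$ on $[\sigma(-\frac13),\sigma(\frac78)]$, and accept $y$ with probability $\frac13(1+2\av g)$. One round outputs $y$ with probability $\frac13\sum_xQ_{y|x}p_x$. Repeat until a proposal is accepted.
\end{proof}

A \emph{tree} of length $M$ is a sequence of queries $u_1,\ldots,u_M$ in which each query is determined by the earlier answers. The answers equal $y\in\{\pm1\}^M$ with probability $2^{-M}\Lambda(y)$, where
\begin{equation}
\Lambda(y)=\prod_i(1+y_i\av{u_i})
\end{equation}
is the \emph{likelihood}. The tree has \emph{amplitude} $\beta$ if always $\|u_i\|\le\beta$. It has \emph{height} $H$ if $\|\sum_{i\in I}y_iu_i\|\le H$ for all $y$ and all intervals $I$.

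\begin{proposition}\label{prop:compress}
Let $T_1$ be a positive integer and $\delta\in(0,\frac12]$. If the integer $m$ is large enough in terms of $T_1$ and $\delta$, then every tree of length $mT_1$ and amplitude $m^{-1/2}$ is $2\delta$-simulated with at most $C(T_1+\log^C(2/\delta))$ strong queries.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to achieve error $4\delta$. Let $\Pi$ have $n$ users, and let $m\ge n$.

First replace each user by the procedure of Lemma \ref{lem:user} with $\gamma=m^{-1/2}$. Each cost is $O(m)$, and their sum is $O(m(1+T))$. By Lemma \ref{lem:compose}.2, there is an integer $T_1=O(T+\log(2/\delta))$, independent of $m$, such that more than $mT_1$ queries are needed with probability at most $\delta$. Abort in that case, and pad shorter runs with zero queries. Once the aggregator has drawn all its randomness, what remains is a tree of length $mT_1$ and amplitude $m^{-1/2}$.

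Next take $m$ large and apply Proposition \ref{prop:compress} to this tree.

Finally, a strong query has level at most $\log2$. Replace each one by the procedure of Lemma \ref{lem:user} with $\gamma=\tanh(\eps/2)$. Its queries are $\eps$-LDP and its cost is $O(\eps^{-2})$. By Lemma \ref{lem:compose}.2, stopping at the number of users in (\ref{eq:main}) adds an error of at most $\delta$.
\end{proof}

It remains to prove Proposition \ref{prop:compress}. From here on, all costs refer to strong queries.

\subsection{Trees of bounded height}

\begin{lemma}\label{lem:direct}
Let $H\ge3$ be an integer. A tree of length $M$, amplitude $\beta$ and height $H$, with $M\beta^2\le H$ and $\beta^2\le1/(16H)$, can be sampled exactly at cost $\poly(H)$.
\end{lemma}

\begin{proof}
Cut the tree into $O(H^2)$ consecutive pieces of length at most $1/(16H\beta^2)$. Given the earlier answers, each piece is a tree of height $H$. So we may assume $M\beta^2\le1/(16H)$. Put $S(y)=\{x:\sum_iy_iu_i(x)>1\}$. Then
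\begin{equation}\label{eq:lambdabound}
\log\Lambda(y)\le\Big\langle\sum_iy_iu_i\Big\rangle\le1+Hp(S(y)).
\end{equation}
For uniformly random $y$, Azuma's inequality gives $\Prob(x\in S(y))\le\e^{-8H}$ for each $x$.

Let $k=8H$. In one round, the aggregator draws independent uniform strings $y^w$, one for each $w\in\{\pm1\}^k$. This needs no users. Let $U_l^\pm$ be the union of the sets $S(y^w)$ with $w_l=\pm1$, and ask the $k$ queries $g_l=\frac16(1_{U_l^+}-1_{U_l^-})$. The answers spell $w$ with probability $2^{-k}\Gamma_w$, where $\Gamma_w=\prod_l(1+w_l\av{g_l})$. Put
\[
t_w=p(S(y^w)),\qquad s_w=p\Big(\bigcup_{w'\ne w}S(y^{w'})\Big).
\]
Then $w_l\av{g_l}\ge(t_w-s_w)/6$. For $t,s\in[0,1]$ we have $\log(1+\frac{t-s}6)\ge\frac t8-\frac s4$; by concavity it suffices to check the four corners. Hence $\Gamma_w\ge\exp(Ht_w-2Hs_w)$. If the answers spell $w$, accept $y^w$ with probability
\begin{equation}
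\Lambda(y^w)\exp(-2Hs_w-2)/\Gamma_w .
\end{equation}
By (\ref{eq:lambdabound}) this is at most $\e^{-1}$. Its logarithm has complexity $\poly(H)$ by Lemma \ref{lem:loglik} with $B=1$, so Lemma \ref{lem:coins} provides the coin.

Since $s_w$ is independent of $y^w$, a round outputs $y$ with probability $2^{-M}\Lambda(y)\cdot\E\exp(-2Hs_w-2)$. The last factor depends on neither $y$ nor $w$. By Jensen's inequality it is at least $\e^{-3}$, because $2H\,\E s_w\le2H\,2^{8H}\e^{-8H}\le1$. Repeat until a string is accepted.
\end{proof}

\subsection{Splitting the queries into tiers}\label{ssec:tiers}

\underline{Parameters}: Let $c\ge2$ be an integer and $D_0$ a power of two. Both are universal constants. We fix $c$ in the proof of Lemma \ref{lem:tier}, and take $D_0$ large enough in terms of $c$. Until the end of that proof, the constants in $\poly(\cdot)$ depend on neither. With $\gamma=m^{-1/2}$, put
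\begin{equation}
D_{j+1}=D_j^c,\qquad\beta_j=2^{j+1}\gamma,\qquad B_0=1,\qquad B_j=D_{j+1}\quad(j\ge1).
\end{equation}
Note that $2^{j+1}\le D_j$, that $B_{j-1}\le D_j$, and that $B_{j-1}$ divides $B_j$. Let $J$ be the least index with $D_J\ge\log(T_1/\delta^2)$. As $J$ does not depend on $m$, all conditions below that require an amplitude to be small hold for large $m$.

Let $f_1,f_2,\ldots$ be the queries of the given tree; we call the indices \emph{steps}. Pad the tree with zero queries until its length is a multiple of $mB_J$. Partition the steps into consecutive \emph{blocks} of $m$ steps, and the blocks into consecutive \emph{$j$-epochs} of $B_j$ blocks.

\medskip\noindent\underline{The extended tree}: Before step $i$, each $x\in\A$ is assigned a tier $\ell_i(x)\in\{0,\ldots,J+1\}$, which is said to \emph{serve} $x$. In place of $f_i$ we consider the $J+1$ queries
\begin{equation}
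u_{i,j}(x)=2^{j+1}f_i(x)\,1\{\ell_i(x)=j\},\qquad 0\le j\le J,
\end{equation}
with answers $y_{i,j}$. With probability $2^{-j-1}$, the answer $y_{i,j}$ is forwarded to the given tree as its $i$-th answer. With the remaining probability a fair sign is forwarded. These choices and fair signs are independent and form a seed.

Let $G_j(x)$ be the running sum of $y_{i,j}u_{i,j}(x)$ since the start of the current $j$-epoch. Tier $j\le J$ is \emph{open} for $x$ if
\begin{enumerate}[label=(\alph*)]
\item $|G_j(x)|<D_j^5$, and
\item it has served $x$ in fewer than $2D_j^2$ completed blocks of the current $j$-epoch.
\end{enumerate}
We let $\ell_i(x)$ be the lowest open tier, or $J+1$ if there is none. A closed tier $j$ stays closed until its $j$-epoch ends, and $G_j(x)$ no longer changes. So for every sequence of answers, every $x$ and every $j$-epoch,
\begin{equation}\label{eq:caps}
|G_j(x)|\le D_j^5+1,\quad\text{and tier $j$ serves $x$ in at most $2D_j^2$ blocks.}
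\end{equation}

\noindent\underline{The $j$-trees}: Order the \emph{positions} $e=(i,j)$ lexicographically, and write $\beta_e=\beta_j$. Fix the seed, a $j$-epoch, all answers before this epoch, and all answers of tiers above $j$ within it. The queries of tiers $0,\ldots,j$ in the epoch then form a tree, which we call a \emph{$j$-tree}. It has length $(j+1)mB_j$ and amplitude $\beta_j$. By (\ref{eq:caps}), it has height $2(j+1)B_j(D_j^5+1)$.

\subsection{Betting on the use of a tier}\label{ssec:bets}

A \emph{strategy} chooses at each position $e$ a stake $s_e\in[-\beta_e,\beta_e]$, as a function of the seed and the earlier answers. Its \emph{wealth} starts at $1$, and at position $e$ it is multiplied by $1+y_es_e-2\beta_e|s_e|$. For small $\gamma$ this factor lies in $[\frac12,2]$, and
\begin{equation}\label{eq:logwealth}
\big|\log(1+y_es_e-2\beta_e|s_e|)-y_es_e\big|\le6\beta_e^2 .
\end{equation}
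In the extended tree, the conditional mean of $y_e$ has absolute value at most $\beta_e$. Hence wealth is a supermartingale for every $p$.

Strategies $s^h$ with wealths $V^h$ can be \emph{mixed} according to a probability vector $(w_h)$: stake $\sum_hw_hV^hs^h_e/\sum_hw_hV^h$, using the wealths just before $e$. By the triangle inequality and induction, the mixture has wealth at least $\sum_hw_hV^h$ at all times. The strategy that never stakes anything is called \emph{idle}.

\begin{lemma}\label{lem:bets}
For every $j\le J$, every $j$-epoch and every $x$, there is a strategy with the following properties. It stakes only on tiers $0,\ldots,j$ in this epoch. If $\ell_i(x)>j$ at some step of the epoch, then its final wealth is at least $\exp(D_j)$.
\end{lemma}

\begin{proof}
If $\ell_i(x)>j$, then tier $j$ violates (a) or (b). Consider first the two strategies that stake $\pm u_{i,j}(x)$ at the positions $(i,j)$. By (\ref{eq:caps}) they make at most $2D_j^2m$ nonzero stakes. By (\ref{eq:logwealth}) their final log-wealths are at least $\pm G_j(x)-12D_j^4$. If (a) fails, one of them therefore has final wealth at least $\exp(2D_j)$.

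For $j=0$, condition (b) cannot fail. For $j\ge1$ we define a third strategy by induction. In each $(j-1)$-epoch, it plays the mixture of that epoch's strategy, with weight $1/(2B_j)$, and the idle strategy. This multiplies its wealth by at least $1-1/(2B_j)$. If tier $j$ serves $x$ in that $(j-1)$-epoch, the factor is at least $\exp(D_{j-1})/(2B_j)\ge\e$. If (b) fails, there are at least $2D_j^2/B_{j-1}\ge2D_j$ such $(j-1)$-epochs, out of at most $B_j$. The final wealth is then at least $\frac12\exp(2D_j)$.

In either case, the uniform mixture of these strategies ends with at least $\frac16\exp(2D_j)\ge\exp(D_j)$.
\end{proof}

We now turn these strategies into proposals. They must favour transcripts in which tier $j$ serves even a small fraction of the population.

\begin{lemma}\label{lem:steer}
Let $1\le j\le J$, and fix a $j$-tree with likelihood $\Lambda$. Let $S(y)$ be the set of values served by tier $j$ during its epoch. Put $\lambda=\sqrt{D_{j-1}}$ and $K=6\log_2D_j$. There are trees of the same length, of amplitude $2^K\beta_j$ and height $\poly(B_j)$, whose likelihoods $\Lambda_0,\ldots,\Lambda_{K-1}$ satisfy, for all $y$ and $p$,
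\begin{equation}
p(S(y))>2^{-K}\quad\Longrightarrow\quad\max_{k<K}\Lambda_k(y)\ge\e^{2\lambda}\Lambda(y).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=4\lambda+4$. For each $x$, let $s(x)$ be the uniform mixture of the strategies of Lemma \ref{lem:bets} for the $(j-1)$-epochs within our epoch. If $x\in S(y)$, its final wealth is at least $\exp(D_{j-1})/B_j$, which exceeds $\e^{K\Delta}$ because $D_0$ is large. Let $U_k=U_k(y)$ be the set of $x$ for which the wealth of $s(x)$ is at least $\e^{k\Delta}$ at some time. Then $\A=U_0\supset U_1\supset\cdots\supset U_K\supset S(y)$.

For $k<K$ define a strategy $s^k(x)$ as follows. It is idle until the wealth of $s(x)$ first reaches $\e^{k\Delta}$. It then starts an equal mixture of the remaining stakes of $s(x)$ and the idle strategy. It stops staking once its own wealth reaches $\e^\Delta/4$. Its wealth thus always lies in $[\frac12,\e^\Delta]$, and it never stakes if $x\notin U_k$. At the moment it starts, $s(x)$ has wealth at most $2\e^{k\Delta}$. Hence its final wealth $V^k(x)$ is at least $\e^\Delta/4$ for $x\in U_{k+1}$.

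Let $\Lambda_k$ be the likelihood of the tree with queries $u_e+2^ks^k_e$. This tree has amplitude $2^K\beta_j$. By (\ref{eq:logwealth}) and the bounds on the wealth, the sum of $y_es^k_e(x)$ over any interval has absolute value at most $\Delta+1+6(j+1)B_j4^{j+1}$. So the height is $\poly(B_j)$.

Now fix $y$ and $p$ with $p(S(y))>2^{-K}$. Since $p(U_0)=1$ and $p(U_K)>2^{-K}$, there is a $k<K$ with
\begin{equation}\label{eq:pigeon}
p(U_k)\le2^{-k},\qquad p(U_{k+1})>2^{-k-1}.
\end{equation}
Put $z_e=y_es^k_e-2\beta_e|s^k_e|$, a function of $x$ that vanishes outside $U_k$. Using $|\av{u_e}|\le\beta_e\le\frac12$, we get
\[
\frac{1+y_e\av{u_e+2^ks_e^k}}{1+y_e\av{u_e}}\ \ge\ 1+2^k\av{z_e}\ \ge\ \exp\big(2^k\av{\log(1+z_e)}\big).
\]
The second step is Jensen's inequality: by (\ref{eq:pigeon}) the measure $2^kp$ has mass at most $1$ on $U_k$, and we place the missing mass on the value $z_e=0$. Multiplying over all positions gives
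\begin{align*}
\log\frac{\Lambda_k(y)}{\Lambda(y)}\ge2^k\av{\log V^k}&\ge2^k\big(p(U_{k+1})(\Delta-\log4)-p(U_k)\log2\big)\\
&\ge\Delta/2-2=2\lambda.\qedhere
\end{align*}
\end{proof}

\subsection{Sampling the extended tree}\label{ssec:sampling}

\begin{lemma}\label{lem:tier}
For $0\le j\le J$, every $j$-tree can be sampled exactly by a procedure that has cost $\poly(D_{j+1})$ and uses $O(B_j)$ strong queries in expectation.
\end{lemma}

\begin{proof}
We construct the samplers by induction. Let $b_j$ bound their cost, and let $a_jB_j$ bound their expected number of queries, uniformly over all $j$-trees and all $p$. For $j=0$, Lemma \ref{lem:direct} gives $a_0,b_0=\poly(D_0)$.

Let $j\ge1$, write $D=D_j$, and use the notation of Lemma \ref{lem:steer}, so that $2^K=D^6$. Put $t=p(S(y))$, $\Lambda_K=\Lambda$ and $L_k=\log(\Lambda_k/\Lambda)$. Let
\[
W=\prod_i(1+y_{i,j}\av{u_{i,j}})
\]
be the factor of $\Lambda$ that belongs to tier $j$. We can sample with likelihood $\Lambda/W$ as follows. Draw the answers of tier $j$ as fair signs, and then run the sampler for $(j-1)$-trees on the successive $(j-1)$-epochs. This takes at most $a_{j-1}B_j$ queries in expectation.

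\medskip\noindent\underline{Dividing the target}: Put $L_*=\lambda(D^6t-2)$, and define
\begin{align*}
r_*&=\sigma(-L_*),\\
r_k&=\sigma(L_*)\,\sigma(L_k-\lambda)\prod_{h<k}\sigma(\lambda-L_h)\qquad(0\le k<K),\\
r_K&=\sigma(L_*)\prod_{h<K}\sigma(\lambda-L_h).
\end{align*}
Since $\sigma(z)+\sigma(-z)=1$, these functions of $(y,p)$ sum to $1$. We claim that
\begin{equation}\label{eq:shares}
Wr_*\le\e^{4/D},\qquad r_k\le\e^{L_k-\lambda}\quad(0\le k\le K).
\end{equation}
We use $\sigma(z)\le\min(1,\e^z)$. By (\ref{eq:caps}), $\log W\le\av{G_j}\le2D^5t$. So $\log(Wr_*)\le2D^5t-\lambda(D^6t-2)_+$, which is largest at $t=2D^{-6}$, where it equals $4/D$. The second inequality is immediate for $k<K$. For $k=K$ it reads $r_K\le\e^{-\lambda}$. If $t\le D^{-6}$, this holds because $L_*\le-\lambda$. Otherwise it holds because some $L_h$ is at least $2\lambda$, by Lemma \ref{lem:steer}.

\medskip\noindent\underline{One round}: Put $\zeta=\e^{-6/D}$ and $\pi_*=1-(K+1)\e^{-\lambda}$. As $D_0$ is large, $\pi_*\ge\e^{-1/D}$. A round takes one of the following branches.
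\begin{itemize}
\item With probability $\pi_*$, draw $y$ with likelihood $\Lambda/W$, and accept it with probability $\zeta Wr_*/\pi_*$.
\item For each $0\le k\le K$, with probability $\e^{-\lambda}$, draw $y$ with likelihood $\Lambda_k$ by Lemma \ref{lem:direct}, and accept it with probability $\zeta r_k\e^{\lambda-L_k}$.
\end{itemize}
By (\ref{eq:shares}), all acceptance probabilities are at most $\e^{-1/D}$. Relative to the uniform distribution, the round outputs $y$ with density
\begin{equation}
\zeta\Lambda(y)\Big(r_*+\sum_kr_k\Big)=\zeta\Lambda(y).
\end{equation}
So it succeeds with probability $\zeta$, and repeating it until success gives an exact sample.

\medskip\noindent\underline{The first branch}: Apply Lemma \ref{lem:loglik} with $v_{b,r}=y_{i,j}u_{i,j}$, where $i$ is the $r$-th step of the $b$-th block. By (\ref{eq:caps}) we may take $M=m$ and $\beta=2D^2\beta_j$. Then $M\beta^2\le4D^6$ and $\|\sum_{b,r}v_{b,r}\|\le2D^5$. Thus $\log W$ has complexity $\poly(D)$, however long the epoch is. The same holds for $L_*$, since $t=\av{1_{S(y)}}$ and $\lambda\le D$. By Lemma \ref{lem:coins}, the acceptance coin costs at most $C_1D^{C_1}$, where $C_1$ does not depend on $c$ or $D_0$. We now fix $c\ge C_1+2$. This cost is then at most $B_j/D$.

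\medskip\noindent\underline{The other branches}: For the trees of Lemma \ref{lem:steer} and for the $j$-tree itself, both the height and the length times the squared amplitude are $\poly(B_j)$. By Lemma \ref{lem:direct} they can be sampled at cost $\poly(B_j)$, and by Lemma \ref{lem:loglik} all $L_k$ have complexity $\poly(B_j)$. By Lemma \ref{lem:coins}, the acceptance coins also cost $\poly(B_j)$. These branches add $(K+1)\e^{-\lambda}\poly(B_j)$ to the expected number of queries in a round. Since $\lambda=\sqrt{D_{j-1}}$ and $B_j=D_{j-1}^{c^2}$, this is at most $1$ for large $D_0$.

\medskip\noindent\underline{The recursion}: By Wald's identity we may take
\begin{equation}
a_j=\e^{6/D_j}\,(a_{j-1}+2/D_j).
\end{equation}
As $\sum_j1/D_j\le1$, the $a_j$ are bounded by a universal constant. A round makes at most $B_j+1$ subroutine calls, and the number of rounds has cost $O(1)$. Hence $b_j\le CB_j(b_{j-1}+\poly(B_j))$. Since $D_j\le\sqrt{B_j}$, induction gives $b_j\le D_{j+1}^{C_2}$ for a large enough universal $C_2$.
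\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compress}]
Draw the seed, sample the $J$-epochs of the extended tree in order by Lemma \ref{lem:tier}, and output the forwarded answers.

We first bound the error. Given the answers and seed choices of all earlier steps, the $i$-th forwarded answer has mean $\av{f_i1\{\ell_i\le J\}}$, whereas the given tree prescribes $\av{f_i}$. The Kullback--Leibler divergence between signs with means $z'$ and $z$ is at most $(z'-z)^2/(1-z^2)$. Here this is at most $2\gamma^2p(\{x:\ell_i(x)>J\})$, and it is zero for the padded steps. Since wealth is a supermartingale, Lemma \ref{lem:bets} gives $\Prob(\ell_i(x)>J)\le\exp(-D_J)$ for all $i$ and $x$. By the chain rule and convexity, the divergence of the output from the distribution of the given tree is at most $2T_1\exp(-D_J)\le2\delta^2$. By Pinsker's inequality, the total variation distance is at most $\delta$.

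It remains to bound the number of queries. By the choice of $J$, both $B_J$ and the cost $b$ of one epoch are $\poly(\log(2T_1/\delta))$. Let $N$ be the number of queries in one epoch, and condition on the past. For $\nu\le1/(2b)$,
\[
\E\,\e^{\nu N}\le1+\nu\E N+\nu^2\,\E[N^2\e^{\nu N}]\le1+\nu\E N+O(\nu^2b^2).
\]
Recall that $\E N=O(B_J)$. For $\nu=1/(2b^2)$ we thus get $\E\,\e^{\nu N}\le\exp(O(\nu B_J))$. There are $\lceil T_1/B_J\rceil$ epochs. By Markov's inequality, with probability at least $1-\delta$ the total number of queries is at most
\[
O(T_1+B_J)+2b^2\log(1/\delta)\le C\big(T_1+\log^C(2/\delta)\big).
\]
Aborting at this bound adds at most $\delta$ to the error.
\end{proof}

\end{document}
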